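# Bilinear Approximation in $L_p$ versus Dictionaries with One Free Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Psi$ be an unconditional basis for $L_p(\mathbb T)$, and let $Y(\Psi)$ consist of the products $u(x)v(y)$ with at least one factor in $\Psi$. We compare $Y(\Psi)$ with best $m$-term bilinear approximation on all classes that are invariant under changes of signs of the $\Psi\times\Psi$ coefficients. If $1<p<2$ and $\Psi$ is the system $U$ of shifted Dirichlet kernels, then $m(\log m)^{O(1)}$ terms from $Y(\Psi)$ attain the bilinear error up to a constant. For a general $\Psi$, the same number of terms attains it up to a factor of order $m^{\frac23(1/p-1/2)}$. An example shows that this exponent cannot be lowered. For $2<p<\infty$ and $O(m)$ terms, the exact order of the worst-case factor is $m^{1/2-1/p}$.

## 1. Introduction

This paper concerns the choice of a dictionary with tensor product structure for functions of two variables. We write $\sigma_m(f,\mathcal D)_p$ for the error of best $m$-term approximation of $f$ in $L_p(\mathbb T^2)$ with regard to a dictionary $\mathcal D$, and $\sigma_m(F,\mathcal D)_p$ for its supremum over a class $F$. Two dictionaries will be compared.

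**Example 1.** The bilinear dictionary $\Pi^2$ consists of all products $u(x)v(y)$ with $u,v\in L_p$. It contains every dictionary with tensor product structure.

**Example 2.** For a basis $\Psi$ of $L_p(\mathbb T)$, the dictionary
$$Y(\Psi):=(\Psi\times L_p)\cup(L_p\times\Psi)$$
leaves only one of the two factors free.

V. N. Temlyakov [T3] introduced $Y(U)$ for the orthogonal system $U$ formed by the function $1$, the polynomials
$$e^{i2^nx}\sum_{l=0}^{2^n-1}e^{il(x-2\pi k2^{-n})},\qquad n\ge0,\quad 0\le k<2^n,$$
and their complex conjugates. Let $F$ be the class $MW^r_q$ of functions with bounded mixed derivative, or the class $MH^r_q$ of functions with bounded mixed difference. For $1<q,p<\infty$ and $r>1$ one has (see [T1] and [T3, (1.11), (1.13)])
$$\sigma_m(F,\Pi^2)_p\asymp m^{-2r+(1/q-\max(1/2,1/p))_+},\qquad \sigma_m(F,Y(U))_p\asymp m^{-2r+(1/q-1/p)_+}.\tag{1.1}$$
Thus for $p\le2$ a second free factor brings nothing on these classes. We ask how far this phenomenon extends to other classes and other bases.

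Let $1<p<\infty$ and let $\Psi=\{\psi_i\}$ be an unconditional basis for $L_p(\mathbb T)$, normalized in $L_p$. For signs $\varepsilon_{ij}=\pm1$ put
$$f=\sum A_{ij}\psi_i(x)\psi_j(y),\qquad f^\varepsilon:=\sum\varepsilon_{ij}A_{ij}\psi_i(x)\psi_j(y).$$
We call $F$ *sign-invariant* if all $f^\varepsilon$, $f\in F$, lie in a fixed multiple of $F$. For $\Psi=U$ this includes the classes in (1.1). It also includes classes defined by arbitrary bounds on the $L_q$-norms of the dyadic blocks of the Fourier series, $1<q<\infty$. Some such assumption is needed, since $F$ could otherwise consist of products.

Our estimates hold for individual functions. Taking independent symmetric signs, denote
$$\bar\sigma_m(f)_p:=\mathbb E\,\sigma_m(f^\varepsilon,\Pi^2)_p .$$
Throughout the paper,
$$a:=|1/p-1/2|,\qquad p':=p/(p-1),\qquad m^*:=\lceil Km(\ln 3m)^{7p'}\rceil,$$
where $K=K(p,\Psi)$ is large enough. Constants in $\ll$ and $\asymp$ do not depend on $f$, on $m$, or on the sizes of matrices.

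**Theorem 1.1.** *Let $1<p<2$. Assume that the normalized unconditional basis $\Psi$ satisfies*
$$\Big\|\sum_{i\in\Lambda}\psi_i\Big\|_p\gg(\#\Lambda)^{1/p}\quad\text{for all finite }\Lambda.\tag{1.2}$$
*Then for all $f\in L_p(\mathbb T^2)$ and $m\ge1$,*
$$\sigma_{m^*}(f,Y(\Psi))_p\ll\bar\sigma_m(f)_p .$$

The Haar basis satisfies (1.2) (see [T2]). So does $U$, which is equivalent to the Haar basis [Wo]. Hence, for **every** sign-invariant class $F$ and $1<p<2$,
$$\sigma_{m^*}(F,Y(U))_p\ll\sigma_m(F,\Pi^2)_p\le\sigma_m(F,Y(U))_p .$$
No tensor product dictionary can therefore improve the power rate of $Y(U)$ on such a class.

One might expect unconditionality alone to be responsible for this. The next two theorems show that it is not, and determine the largest possible gain in the power scale.

**Theorem 1.2.** *Let $1<p<2$ and let $\Psi$ be any unconditional basis for $L_p(\mathbb T)$. Then for all $f\in L_p(\mathbb T^2)$ and $m\ge1$,*
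$$\sigma_{m^*}(f,Y(\Psi))_p\ll m^{2a/3}\,\bar\sigma_m(f)_p .$$

**Theorem 1.3.** *There are an orthonormal system $\Phi$, which is an unconditional basis for every $L_p(\mathbb T)$ with $1<p<\infty$, and functions $f_n$, $n=8^t$, with the following property. For $1<p<2$ and $\eta>0$ there is $\delta>0$ such that, for all large $t$,*
$$\sup_\varepsilon\sigma_{\lfloor n^{1-\delta}\rfloor}(f_n^\varepsilon,\Pi^2)_p\le n^{-2a/3+\eta}\,\sigma_{n/2}(f_n,Y(\Phi))_p,$$
*and the right side is positive. The signs are changed with regard to $\Phi\times\Phi$.*

So the exponent $2a/3$ cannot be lowered, even if $m^{1+o(1)}$ terms are allowed. For $p>2$ the exponent is different.

**Theorem 1.4.** *Let $2<p<\infty$ and let $\Psi$ be any unconditional basis for $L_p(\mathbb T)$. Then for all $f\in L_p(\mathbb T^2)$ and $m\ge1$,*
$$\sigma_{512m}(f,Y(\Psi))_p\ll m^{a}\,\bar\sigma_m(f)_p .$$

By (1.1) with $q=2$, the factor $m^a$ is sharp. The loss found in [T3] for $MW_2^r$ is thus the largest possible for any sign-invariant class and any unconditional basis.

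Let us comment on related work. Yu. Malykhin [M1] proved that most matrices with all entries $\pm1$ are far in $\ell_1$ from matrices of small rank, and deduced lower bounds for classes of mixed smoothness. Malykhin and Ryutin [MR] estimated the distance from an unconditional random vector to a fixed subspace. In our setting the moduli of the coefficients are arbitrary and the approximating subspaces depend on the signs.

For Schatten norms, comparisons of random sums with row and column norms are given by the noncommutative Khintchine inequalities (see [PR]). In particular, the case $p=2$ of our problem is a question about singular numbers. It is elementary and serves here only as a tool.

The proof of Theorem 1.3 uses the polynomial method of Alman and Williams [AW], which Malykhin [M1] brought into $L_p$-approximation. For tensor products of matrices see also [A], and see [M2, Section 3.3] for a closely related use of polynomials on a product eigenbasis.

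## 2. Matrix Norms and Balanced Matrices

Let $u_i\in L_p(dx)$ and $v_j\in L_p(dy)$ be finite families of nonnegative functions (*weights*) on two $\sigma$-finite measure spaces. For a complex matrix $Z$ put
$$S_Z(x,y):=\Big(\sum_{i,j}|Z_{ij}|^2u_i(x)^2v_j(y)^2\Big)^{1/2},\qquad\|Z\|:=\|S_Z\|_p.\tag{2.1}$$
A *line* is a row or a column, and to *delete* it is to replace it by zeros. Lines with zero weight may be discarded.

Let $\rho_M(A)$ be the least norm obtainable by deleting at most $M$ lines of $A$. Put $A^\varepsilon:=(\varepsilon_{ij}A_{ij})$ and
$$\tau_m(A):=\mathbb E\min_{\operatorname{rank}L\le m}\|A^\varepsilon-L\|.$$
Multiplying lines of $A$ by numbers from $[0,1]$ does not increase $\tau_m(A)$.

For $u_i=v_i=|\psi_i|$, unconditionality in each variable and Khintchine's inequality for double sums give $\|\sum Z_{ij}\psi_i(x)\psi_j(y)\|_p\asymp\|Z\|$. Let $A_N$ be the $N\times N$ corner of the coefficient matrix of $f$. Then
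$$\tau_m(A_N)\ll\bar\sigma_m(f)_p,\qquad \sigma_M(f,Y(\Psi))_p\asymp\sup_N\rho_M(A_N).\tag{2.2}$$
Indeed, the square partial sum operators are uniformly bounded, converge strongly, and map products to products. Also, an element of $Y(\Psi)$ changes only one line of coefficients. It therefore suffices to compare $\rho_M$ with $\tau_m$.

Let $\|B\|=1$ and $S:=S_B$. Define a probability measure on quadruples $(x,y,i,j)$ by
$$d\nu:=|B_{ij}|^2u_i(x)^2v_j(y)^2S(x,y)^{p-2}\,dx\,dy.$$
Integrals containing powers of $S$ are taken over $\{S>0\}$. Let $\mu_{ij}$ be the $\nu$-mass of the pair $(i,j)$. We call $B$ *$M$-balanced* if $\|B\|=1$ and every line has mass at most $1/M$.

**Lemma 2.1.** *If $\tau_m(B)\ge\kappa$ for every $M$-balanced $B$, then $\kappa\rho_{2M}(A)\le\tau_m(A)$ for every $A$.*

**Proof.** By homogeneity it suffices to show that $\rho_{2M}(A)>1$ implies $\tau_m(A)\ge\kappa$. Consider the matrices $B_{ij}=e^{-s_i-t_j}A_{ij}$ with $s_i,t_j\ge0$ and $\|B\|\le1$. Choose one that minimizes $\sum s_i+\sum t_j$.

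More than $2M$ of the variables are positive, since otherwise deleting their lines would give $\rho_{2M}(A)\le1$. Minimality then gives $\|B\|=1$.

The derivative of $\|B\|^p$ in the variable of a line equals $-p$ times the mass of that line. Hence a line with a positive variable has the largest mass among all lines. Otherwise we could decrease its variable and compensate by a smaller increase in the variable of a heavier line.

The masses of all lines add up to $2$, so $B$ is $M$-balanced. Thus $\tau_m(A)\ge\tau_m(B)\ge\kappa$. ∎

We record two properties of $\nu$. For an event $G$, define $S_G$ like $S$, but summing only over those $(i,j)$ with $(x,y,i,j)\in G$. Then
$$\nu(G)=\iint S_G^2S^{p-2}\le\iint S_GS^{p-1}\le\|S_G\|_p.\tag{2.3}$$

Next, let $\alpha(x)=\int S^p\,dy$. Replace $dx$ by $\alpha\,dx$ and $u_i$ by $u_i\alpha^{-1/p}$ on $\{\alpha>0\}$, and do the same in $y$. This *change of density* preserves $\nu$ and $\|B\|$, and increases the norm of no matrix. Afterwards both measures are probability measures, and
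$$\int S^p\,dy=1,\qquad\int S^p\,dx=1\qquad\text{a.e.}\tag{2.4}$$

We write $|Z|_r$ for the entrywise $\ell_r$-norm, $\|Z\|_{(4)}$ for the $\ell_4$-norm of the singular numbers, and $\langle L,Z\rangle:=\sum L_{ij}Z_{ij}$. If $\operatorname{rank}L\le m$, then Schmidt's formula and Hölder's inequality give
$$|Z-L|_2^2\ge|Z|_2^2-m^{1/2}\|Z\|_{(4)}^2,\qquad|\langle L,Z\rangle|\le m^{1/4}|L|_2\|Z\|_{(4)}.\tag{2.5}$$
The following fourth moment estimate is standard.

**Lemma 2.2.** *Let $T=(T_{ij})$ be a finite matrix of numbers or of Hilbert–Schmidt operators. Suppose that the total sum of $\|T_{ij}\|_{HS}^2$ is at most $\alpha$, and that its sum over each line is at most $\beta$. Then $\mathbb E\|T^\varepsilon\|_{(4)}^4\le2\alpha\beta$.*

**Proof.** The fourth power equals $\sum\varepsilon_{ij}\varepsilon_{kj}\varepsilon_{kl}\varepsilon_{il}\operatorname{tr}(T_{ij}T_{kj}^*T_{kl}T_{il}^*)$. Only terms with $i=k$ or $j=l$ have nonzero mean. Each trace is bounded by the product of the four Hilbert–Schmidt norms. ∎

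**Lemma 2.3.** *Let $1<p\le2$ and let one of the two measure spaces be a single point. Then $\rho_{128m}(A)\le8\tau_m(A)$. For $p=2$ this holds for arbitrary measure spaces.*

**Proof.** For $p=2$ we may replace $u_i$ by the number $\|u_i\|_2$. So assume that the $x$-space is a point, and denote the $y$-space by $\Omega$.

Let $B$ be $64m$-balanced. After a change of density, $S\equiv1$. We discard the columns of zero mass; the remaining $v_j$ are bounded. For $G\subset\Omega$ put
$$(Z_G)_{ij}:=Z_{ij}u_i\Big(\int_Gv_j^2\Big)^{1/2},\qquad\text{so that}\qquad |Z_G|_2^2=\int_GS_Z^2 .$$
By Lemma 2.2, $\|B^\varepsilon_\Omega\|_{(4)}^4\le1/(16m)$ with probability at least $1/2$. For such signs the same bound holds for every $B_G^\varepsilon$, because $B_G^\varepsilon$ is $B_\Omega^\varepsilon$ times a diagonal contraction.

Fix such signs. Let $\operatorname{rank}L\le m$ and $\delta>\|B^\varepsilon-L\|$. The set $G=\{S_{B^\varepsilon-L}\le2\delta\}$ has measure at least $1/2$. By (2.5),
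$$4\delta^2\ge|B_G^\varepsilon-L_G|_2^2\ge\tfrac12-\tfrac14 .$$
Hence $\tau_m(B)\ge1/8$, and Lemma 2.1 applies. ∎

## 3. Lower Bounds for $U$ and Similar Bases

In this section $1<p<2$ and $\|u_i\|_p=\|v_j\|_p=1$. We assume that
$$\Big\|\Big(\sum_{i\in\Lambda}u_i^2\Big)^{1/2}\Big\|_p\ge D^{-1}(\#\Lambda)^{1/p}\tag{3.1}$$
for all $\Lambda$, and the same for $\{v_j\}$. Constants depend only on $p$ and $D$. Condition (1.2) implies (3.1), so by (2.2) Theorem 1.1 follows from the next statement.

**Theorem 3.1.** *Under the above assumptions, $\rho_{2M}(A)\le2\tau_m(A)$ for $M=K(p,D)\,m(\ln3m)^{7p'}$.*

By (3.1), the $k$th largest modulus of a coordinate of a vector $z$ is at most $Dk^{-1/p}\|(\sum|z_j|^2v_j^2)^{1/2}\|_p$. Applying this for each $x$, we see that a matrix $Z$ with at most $n$ nonzero columns, $n\ge3$, satisfies
$$\sum_j\int\Big(\sum_i|Z_{ij}|^2u_i^2\Big)^{p/2}dx\ll(\ln n)\|Z\|^p.\tag{3.2}$$
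If $Z$ also has at most $n$ nonzero rows, a second application gives
$$|Z|_p\ll(\ln n)^{2/p}\|Z\|.\tag{3.3}$$

Fix an $M$-balanced $B$, where $M\ge3m$. Put $W_{ij}:=\mu_{ij}/B_{ij}$, with $W_{ij}:=0$ if $B_{ij}=0$. Then
$$\langle B^\varepsilon,W^\varepsilon\rangle=1,\qquad|\langle Z,W^\varepsilon\rangle|\le\iint S_ZS^{p-1}\le\|Z\|.$$
Since $S\ge|B_{ij}|u_iv_j$ and $p<2$, we have $\mu_{ij}\le|B_{ij}|^p$. Therefore $|W_{ij}|\le\mu_{ij}^{1/p'}$.

For a rectangle $Q=I\times J$ of indices define
$$\Gamma(Q):=\mathbb E\sup\{|\langle L,W^\varepsilon\rangle|:\ \operatorname{supp}L\subset Q,\ \operatorname{rank}L\le m,\ \|L\|\le1\}.$$
A best approximant of rank at most $m$ to $B^\varepsilon$ has norm at most $2$. Restriction to a rectangle increases neither its norm nor its rank. Hence, for any partition of the index set into rectangles,
$$\tau_m(B)\ge1-2\sum_Q\Gamma(Q).\tag{3.4}$$
We estimate $\Gamma$ for three kinds of rectangles.

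**Lemma 3.1.** *If $\#I,\#J\le n$ and $n\ge M$, then $\Gamma(Q)\ll(\ln n)^{7/2}(m/M)^{1/(2p')}$.*

**Proof.** By (3.3), it suffices to obtain the bound $(\ln n)^{3/2}(m/M)^{1/(2p')}$ with the condition $\|L\|\le1$ replaced by $|L|_p\le1$.

The entries with $\mu_{ij}\le n^{-4}$ contribute at most $n^{-2/p'}$. Split the remaining entries into $O(\ln n)$ nonempty sets, on each of which $t/2<\mu_{ij}\le t$ for some $t$. Here $n^{-4}\le t\le2/M$.

Let $V$ be the restriction of $W$ to one such set. Its entries are bounded by $t^{1/p'}$. There are at most $2/t$ of them, and at most $2/(Mt)$ on each line. Lemma 2.2 gives
$$\mathbb E\|V^\varepsilon\|_{(4)}\ll t^{-a}M^{-1/4}.$$

Put $h:=(M/m)^{1/(2p)}$. Write $L=L'+L''$, where $L''$ retains the entries of modulus greater than $ht^{1/p}$. There are at most $k:=h^{-p}/t$ such entries. Consequently,
$$|\langle L'',V^\varepsilon\rangle|\le(kt)^{1/p'}=h^{1-p},\qquad|L'|_2\le R:=h^{1-p/2}t^a.$$
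Note that $R\ge n^{-2}$.

Record the positions of the nonzero entries of $L''$, and their values to within $n^{-3}/2$. This divides the admissible matrices $L$ into $\exp(O(k\ln n))$ groups, in each of which the matrices $L''$ differ by at most $n^{-2}$ in $|\cdot|_2$. Choose a representative $L_0$ of each group, independently of $\varepsilon$.

If $L$ is in the group of $L_0$, then $\operatorname{rank}(L-L_0)\le2m$ and $|L-L_0|_2\le3R$. By (2.5),
$$|\langle L,V^\varepsilon\rangle|\le3R(2m)^{1/4}\|V^\varepsilon\|_{(4)}+h^{1-p}+\max_{L_0}|\langle L_0',V^\varepsilon\rangle|.$$
Each sum under the maximum is a Rademacher sum whose coefficients have $\ell_2$-norm at most $Rt^{1/p'}=h^{1-p/2}t^{1/2}$. By the subgaussian maximal inequality, the mean of the right side is
$$\ll h^{1-p/2}(m/M)^{1/4}+h^{1-p}+h^{1-p/2}t^{1/2}(1+k\ln n)^{1/2}\ll h^{1-p}(\ln n)^{1/2}.$$
Since $h^{1-p}=(m/M)^{1/(2p')}$, summation over the $O(\ln n)$ sets completes the proof. ∎

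**Lemma 3.2.** *If every row from $I$ and every column from $J$ has mass at most $1/n$, then $\Gamma(Q)\le m(2/n)^{1/(2p')}$.*

**Proof.** Put $\|z\|_u:=\|(\sum|z_i|^2u_i^2)^{1/2}\|_p$, and define $\|\cdot\|_v$ in the same way. Expand the rows $L_i$ of an admissible $L$ in an Auerbach basis of their span. This represents $L$ as a sum of at most $m$ matrices $(z_iz'_j)$ with $\|z'\|_v=1$ and $|z_i|\le\|L_i\|_v$. Since $p\le2$, Minkowski's inequality gives
$$\Big(\sum_iu_i(x)^2\|L_i\|_v^2\Big)^{1/2}\le\|S_L(x,\cdot)\|_p.$$
Thus $\|z\|_u\le1$, and it remains to treat matrices of rank one.

Let $g(x)=(\sum|z_i|^2u_i^2)^{1/2}$ and $h(y)=(\sum|z'_j|^2v_j^2)^{1/2}$. For $0\le\operatorname{Re}\zeta\le1$ put
$$H(\zeta):=\iint_{Sgh>0}\Big(\sum_{Q}\varepsilon_{ij}\bar B_{ij}z_iz'_ju_i^2v_j^2\Big)S^{p\zeta/2-1}(gh)^{p-1-p\zeta/2}.$$
The sum is at most $Sgh$ in modulus, so the integrand is bounded by $S^p+(gh)^p$. Hence $H$ is bounded and continuous in the strip, and analytic inside it. Moreover,
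$$H(2/p')=\sum_Q\varepsilon_{ij}W_{ij}z_iz'_j,\qquad |H(\zeta)|\le\iint(gh)^p\le1\quad\text{for }\operatorname{Re}\zeta=0.$$

For $\operatorname{Re}\zeta=1$, let $T_\zeta$ be the matrix of integral operators with kernels $\bar B_{ij}u_iv_jS^{p\zeta/2-1}$, $(i,j)\in Q$. Their squared Hilbert–Schmidt norms are $\mu_{ij}$. The number $H(\zeta)$ is the value of the bilinear form of $T_\zeta^\varepsilon$ at the vectors
$$(z_iu_ig^{p-1-p\zeta/2})_i,\qquad(z'_jv_jh^{p-1-p\zeta/2})_j .$$
Both have norm at most $1$ in $L_2(\ell_2)$. Thus $|H(\zeta)|\le\|T^\varepsilon_\zeta\|_{(4)}$.

By the integral form of the three lines theorem [BL, Lemma 4.3.2], there is a probability measure $\omega$ on the line $\operatorname{Re}\zeta=1$, depending only on $p$, such that
$$|H(2/p')|\le\Big(\int\|T^\varepsilon_\zeta\|_{(4)}\,d\omega(\zeta)\Big)^{2/p'}.$$
The right side does not depend on $z,z'$. By Lemma 2.2 and Jensen's inequality, its mean is at most $(2/n)^{1/(2p')}$. ∎

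**Lemma 3.3.** *Let $\#J\le n$, where $n\ge M$, and let every row from $I$ have mass at most $n^{-3p'}$. Then $\Gamma(Q)\ll(\ln n)(m/M)^{1/p'}$.*

**Proof.** Put $w_{ij}(x):=\int\bar B_{ij}u_iv_j^2S^{p-2}dy$, so that $W_{ij}=\int u_iw_{ij}\,dx$. For any $I'\subset I$ we have
$$\int\Big(\sum_{i\in I'}|w_{ij}|^2\Big)^{p'/2}dx\le\sum_{i\in I'}\mu_{ij}.\tag{3.5}$$
To see this, let $S_0=(\sum_{i\in I'}|B_{ij}|^2u_i^2v_j^2)^{1/2}\le S$. The integrand equals $(\int v_jS_0S^{p-2}dy)^{p'}$. By Hölder's inequality it is at most $\int(S_0/S)^{p'}S^pdy\le\int S_0^2S^{p-2}dy$.

For a $J\times J$ matrix $P$ and a real array $\xi$ define
$$\Theta(P,\xi):=\Big(\sum_{k\in J}\int\Big(\sum_{i\in I}\Big|\sum_{j\in J}P_{kj}\xi_{ij}w_{ij}\Big|^2\Big)^{p'/2}dx\Big)^{1/p'}.$$
This is a seminorm in each argument. An admissible $L$ satisfies $L=LP$ for an orthogonal projection $P$ of rank at most $m$. Hölder's inequality and (3.2) then give
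$$|\langle L,W^\varepsilon\rangle|\ll(\ln n)^{1/p}\,\Theta(P,\varepsilon).$$

For a fixed projection, the inequalities of Khintchine and Minkowski, together with (3.5), give
$$\mathbb E\,\Theta(P,\varepsilon)^{p'}\ll\sum_k\Big(\sum_j|P_{kj}|^2M^{-2/p'}\Big)^{p'/2}=\frac1M\sum_kP_{kk}^{p'/2}\le\frac mM .$$

To pass to the supremum over $P$, we use the triangle inequality in $j$ and (3.5). For every matrix $P$ they yield $\Theta(P,\varepsilon)\le|P|_1$. For a projection $P$ they yield
$$\Theta(P,\xi)\le\sum_{j\in J}\Big(\sum_{i\in I}\xi_{ij}^2\mu_{ij}^{2/p'}\Big)^{1/2}\le n^{-5/2}|\xi|_2 .$$

The projections under consideration have a $1/n$-net in $|\cdot|_1$ of cardinality $\exp(O(n^3))$. By Talagrand's inequality [Ta], a convex function of independent signs with Euclidean Lipschitz constant $\lambda$ deviates from its mean by more than $s$ with probability at most $C\exp(-cs^2/\lambda^2)$. Therefore
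$$\mathbb E\sup_P\Theta(P,\varepsilon)\ll(m/M)^{1/p'}+n^{3/2}n^{-5/2}+n^{-1}\ll(m/M)^{1/p'}.\qquad∎$$

**Proof of Theorem 3.1.** Put $n_1:=M^{4p'}$ and $n_2:=n_1^{3p'}$. Let $I_1,I_2,I_3$ be the sets of rows whose masses lie in $(1/n_1,1]$, $(1/n_2,1/n_1]$ and $[0,1/n_2]$, respectively. Define $J_1,J_2,J_3$ in the same way. To the rectangles $I_k\times J_l$ we apply:

- Lemma 3.1 with $n=n_2$, if $k,l\le2$;
- Lemma 3.2 with $n=n_1$, if $(k,l)=(2,3),(3,2),(3,3)$;
- Lemma 3.3 or its transpose with $n=n_1$, if $(k,l)=(3,1),(1,3)$.

This gives
$$\sum_Q\Gamma(Q)\ll(\ln M)^{7/2}(m/M)^{1/(2p')}\ll(\ln K)^{7/2}K^{-1/(2p')}.$$
For large $K$ the sum is at most $1/4$. Then $\tau_m(B)\ge1/2$ by (3.4), and Lemma 2.1 completes the proof. ∎

## 4. Lower Bounds for Arbitrary Unconditional Bases

We now drop all assumptions on the weights.

**Proof of Theorem 1.2.** Theorem 3.1 applies to $|\cdot|_p$: take counting measures and indicators of points. Rescaling the lines extends it to every seminorm
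$$\Big(\sum_{i,j}|Z_{ij}\alpha_i\beta_j|^p\Big)^{1/p}.\tag{4.1}$$
So there is $M_0$ with $128m\le M_0\ll m(\ln3m)^{7p'}$ such that $\rho_{M_0}\le2\tau_m$ for all seminorms (4.1).

Put $M:=10^5M_0$ and $b:=m^{1/3}$. Let $B$ be $M$-balanced, and assume (2.4). By Lemma 2.1 and (2.2), it suffices to prove that $\tau_m(B)\gg b^{-2a}$.

Using the conditional probabilities of $\nu$, define the events
$$G_1:=\{\nu(i|x)>1/b,\ \nu(j|y)>1/b\},$$
$$G_2:=\{\nu(j|x)>1/b\},\qquad G_3:=\{\nu(i|x)\le1/b,\ \nu(j|x)\le1/b\}.$$
Together with the two events obtained from $G_2,G_3$ by interchanging $(x,i)$ and $(y,j)$, they cover the whole space. By symmetry we may assume that one of $G_1,G_2,G_3$ has measure at least $1/5$.

In each case we introduce an auxiliary seminorm $N$, and write $\rho^N,\tau^N$ for the corresponding quantities.

*Case 1: $\nu(G_1)\ge1/5$.* Let $\tilde u_i$ be the restriction of $u_i$ to $\{x:\nu(i|x)>1/b\}$, and let $\tilde v_j$ be the restriction of $v_j$ to $\{y:\nu(j|y)>1/b\}$. The seminorm
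$$N(Z):=\Big(\iint\sum_{i,j}|Z_{ij}\tilde u_i\tilde v_j|^p\Big)^{1/p}$$
has the form (4.1). At most $b^2$ terms are nonzero at each point, so $N(Z)\le b^{2a}\|Z\|$.

Let $B'$ be obtained from $B$ by deleting at most $M_0$ lines. The part $G$ of $G_1$ outside these lines has measure at least $1/10$. By (2.3), $N(B')\ge\|S_G\|_p\ge1/10$. Hence
$$1/10\le\rho^N_{M_0}(B)\le2\tau_m^N(B)\le2b^{2a}\tau_m(B).$$

*Case 2: $\nu(G_2)\ge1/5$.* Put
$$N(Z):=\Big\|\Big(\sum_{i,j}|Z_{ij}|^2u_i^2\|v_j\|_p^2\Big)^{1/2}\Big\|_{L_p(dx)}.$$
Minkowski's inequality gives $N(Z)\le\|Z\|$.

Let $B'$ be obtained by deleting at most $128m$ lines, and let $G$ be the part of $G_2$ outside them. For each $x$, at most $b$ columns occur in $S_G(x,\cdot)$. Passing from the $\ell_2$-sum over these columns to the $\ell_p$-sum, integrating in $y$, and applying Hölder's inequality, we obtain
$$1/10\le\|S_G\|_p\le b^aN(B').$$
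Lemma 2.3 applies to $N$ and gives $\tau_m(B)\ge b^{-a}/80$.

*Case 3: $\nu(G_3)\ge1/5$.* Put $R:=\lceil10^5m/b\rceil\ll b^2$. Choose independent points $x_1,\dots,x_R$ with distribution $dx$, and let $\mathbb E_x$ denote the mean over this choice. Define
$$N(Z):=\Big\|\Big(\frac1R\sum_{k=1}^RS_Z(x_k,\cdot)^2\Big)^{1/2}\Big\|_{L_p(dy)}.$$
This is a seminorm (2.1) whose first measure space is a point, so Lemma 2.3 applies to it. Since $p<2$,
$$\frac1R\sum_k\|S_Z(x_k,\cdot)\|_p^p\le N(Z)^p\le R^{-p/2}\sum_k\|S_Z(x_k,\cdot)\|_p^p.\tag{4.2}$$
The right inequality gives $\mathbb E_xN(Z)\le R^a\|Z\|$. We apply this, for each $\varepsilon$, to the residual of a best approximation of $B^\varepsilon$, and get
$$\mathbb E_x\tau_m^N(B)\le R^a\tau_m(B).\tag{4.3}$$

The event $G_3$ does not depend on $y$. Put
$$\pi_{ij}(x):=\nu(i,j|x)\mathbf 1_{G_3}(x,i,j),\qquad\hat\pi_{ij}:=\frac1R\sum_k\pi_{ij}(x_k).$$
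For a line $\lambda$, let $\pi_\lambda$ and $\hat\pi_\lambda$ be the sums of these quantities over $\lambda$. We have $\pi_\lambda\le1/b$, $\int\pi_\lambda\le1/M$ and $\sum_\lambda\int\pi_\lambda\le2$. Therefore
$$\mathbb E_x\sum_\lambda\hat\pi_\lambda^2\le\frac2M+\frac2{Rb}\le\frac4{10^5m}.$$

Let $B'$ be obtained by deleting at most $128m$ lines. By (2.4) and the argument for (2.3), the sum of $\pi_{ij}(x)$ over the retained entries is at most $\|S_{B'}(x,\cdot)\|_p$. The left inequality in (4.2) and the Cauchy–Schwarz inequality now give
$$N(B')\ge\sum_{i,j}\hat\pi_{ij}-\Big(128m\sum_\lambda\hat\pi_\lambda^2\Big)^{1/2}.$$
The right side does not depend on the deleted lines, and its mean is at least $1/5-(512/10^5)^{1/2}>1/10$. By Lemma 2.3 and (4.3),
$$1/10\le\mathbb E_x\rho^N_{128m}(B)\le8R^a\tau_m(B).$$
In all three cases $\tau_m(B)\gg b^{-2a}$. ∎

**Proof of Theorem 1.4.** Let $B$ be $256m$-balanced, assume (2.4), and take $\delta>\tau_m(B)$. Since $p>2$, we have $\|S_Z\|_2\le\|Z\|$.

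By the case $p=2$ of Lemma 2.3, we can delete at most $128m$ lines to obtain a matrix $B'$ with $\|S_{B'}\|_2\le8\delta$. The retained entries have mass at least $1/2$. Choose signs $\varepsilon$ and a matrix $L$ of rank at most $m$ with $\|(B')^\varepsilon-L\|\le\delta$. Then $\|S_L\|_2\le9\delta$.

Let $\{e^k\}$ be an orthonormal basis of the row space of $L$ for the inner product $\sum_jz_j\bar z'_j\|v_j\|_2^2$. The Cauchy–Schwarz inequality gives
$$|L_{ij}|^2\le\Big(\sum_l|L_{il}|^2\|v_l\|_2^2\Big)\sum_k|e_j^k|^2 .$$
Consequently $S_L(x,y)^2\le g(x)h(y)$, where
$$g(x):=\int S_L^2\,dy,\qquad h(y):=\sum_{j,k}|e^k_j|^2v_j(y)^2.$$
Here $\int g\le81\delta^2$ and $\int h\le m$.

Let $G:=\{g\le648\delta^2,\ h\le8m\}$. By (2.4), $\nu(G)\ge3/4$. On $G$ we have $S_L\le72\delta m^{1/2}$. Using (2.3), we obtain
$$\tfrac14\le\|S_{B'}\mathbf 1_G\|_p\le\delta+\|S_L\mathbf 1_G\|_p\le\delta+(72\delta m^{1/2})^{1-2/p}(9\delta)^{2/p}\le73\delta m^a.$$
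Thus $\tau_m(B)\gg m^{-a}$. It remains to apply Lemma 2.1 and (2.2). ∎

## 5. One Special Orthonormal Basis

In this section we prove Theorem 1.3. Identify $\mathbb T$ with $[0,1)$. For $l\ge0$, let $\mathcal H_l$ be the set of the $2^l$ Haar functions, including the constant, that are constant on dyadic intervals of length $2^{-l}$. Let $r_l$ equal $1$ and $-1$ on the left and right halves of each of these intervals. Put
$$\Phi:=\{1\}\cup\{r_lh:\ l\ge0,\ h\in\mathcal H_l\}.$$
This is a Walsh-type wavelet packet basis. For each $l$, the functions $r_lh$ form an orthonormal basis of the span of the $l$th level of the Haar system.

Apply Paley's square function inequality, and then the unconditionality of the Haar system in $L_p(\ell_2)$. For $1<p<\infty$ this gives
$$\Big\|\sum_{l,h}c_{lh}r_lh\Big\|_p\asymp\Big\|\Big(\sum_l\Big|\sum_hc_{lh}h\Big|^2\Big)^{1/2}\Big\|_p\asymp\Big\|\Big(\sum_{l,h}|c_{lh}h|^2\Big)^{1/2}\Big\|_p.$$
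Hence $\Phi$ is an unconditional basis for $L_p$.

Let $b=2^t$ and $n=b^3$. Take the $n$ functions $r_lh$, where $h$ runs over the $b^2$ Haar functions with supports of length $b^{-2}$, and $2t<l\le2t+b$. They have equal $L_p$-norms, so normalizing them in $L_p$ only introduces a common factor.

Label these functions by triples $(\alpha,\beta,\gamma)$ of words from $\{0,1\}^t$, with $(\alpha,\beta)$ specifying $h$ and $\gamma$ specifying $l$. An $n\times n$ matrix then splits into $b^4$ blocks of size $b\times b$, according to the first two labels of its rows and columns. Since $|r_l|=1$ and the chosen Haar functions have disjoint supports, the norm (2.1) becomes
$$\|Z\|=\Big(\sum_{\text{blocks }X\text{ of }Z}|X|_2^p\Big)^{1/p}.\tag{5.1}$$

Let $T$ and $T'$ be the matrices of the permutations
$$T:(\alpha,\beta,\gamma)\mapsto(\alpha,\gamma,\beta),\qquad T':(\alpha,\beta,\gamma)\mapsto(\gamma,\beta,\alpha).$$

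**Lemma 5.1.** *For every $\eta>0$ there is $\delta>0$ such that, for all large $t$, some matrix $V$ has the following properties:*

1. *$\operatorname{rank}(T-V)\le n^{1-\delta}/2$;*
2. *the operator norm of $V$ on $\ell_2^n$ is at most $n^\eta$;*
3. *each block row of $V$ has at most $n^\eta$ nonzero blocks.*

*The same holds for $T'$, with a matrix $V'$.*

**Proof.** Write $\mathbb C^n=(\mathbb C^8)^{\otimes t}$, grouping together the $s$th letters of the three words. Then $T=T_1\cdots T_t$, where $T_s$ acts on the $s$th factor by interchanging $\beta_s$ and $\gamma_s$. On $\mathbb C^8$ this is a symmetric involution whose eigenvalue $-1$ has multiplicity $2$.

Put $H:=\sum_s(\mathrm{Id}-T_s)/2$. Its eigenvalues are $k=0,\dots,t$, with multiplicities
$$n\binom tk(1/4)^k(3/4)^{t-k}.$$
On the $k$th eigenspace, $T$ acts as multiplication by $(-1)^k$.

Fix $0<\lambda<1/4$. For large $t$ there are $d+1$ integers $k$ with $|k-t/4|\le\lambda t$, where $1\le d\le2\lambda t$. Let $g$ be the polynomial of degree at most $d$ that equals $(-1)^k$ at these integers, and put $V:=g(H)$. Hoeffding's inequality gives
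$$\operatorname{rank}(T-V)\le2ne^{-2\lambda^2t}.$$
This proves property 1 with $\delta=\lambda^2/2$.

By Lagrange's formula, for $0\le k\le t$,
$$|g(k)|\le\sum_{j=0}^d\frac{t^d}{j!\,(d-j)!}\le(2et/d)^d\le(e/\lambda)^{2\lambda t}.$$
Since $H$ is symmetric, this bounds the operator norm of $V$.

Finally, $V$ is a linear combination of products of at most $d$ of the matrices $T_s$. Such a product preserves $\alpha$ and changes at most $d$ letters of $\beta$. So a block row of $V$ has at most $\sum_{j\le d}\binom tj\le(e/\lambda)^{2\lambda t}$ nonzero blocks.

Choose $\lambda$ so small that $(e/\lambda)^{2\lambda}\le8^\eta$. Then properties 2 and 3 hold. For $T'$, interchange the roles of $\alpha$ and $\beta$. ∎

**Proof of Theorem 1.3.** Let $E$ be the block diagonal matrix whose diagonal blocks consist of ones. Let $f_n$ have the coefficient matrix
$$A:=T'ET.$$
The nonzero entries of $A$ are the ones at the positions
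$$\big((\gamma,\beta,\alpha),\ (\alpha,\gamma',\beta)\big),\qquad\alpha,\beta,\gamma,\gamma'\in\{0,1\}^t.$$
Each block contains exactly one of them, and each line contains $b$. Deleting $n/2$ lines therefore leaves at least $b^4/2$ nonzero blocks. By (2.2) and (5.1),
$$\sigma_{n/2}(f_n,Y(\Phi))_p\gg b^{4/p}=b^{2+4a}.\tag{5.2}$$

For any choice of signs we have $A^\varepsilon=T'\tilde ET$, where $\tilde E$ is block diagonal and $|\tilde E|_2=b^2$. Apply Lemma 5.1 and put $Z:=V'\tilde EV$. The matrix
$$A^\varepsilon-Z=(T'-V')\tilde ET+V'\tilde E(T-V)$$
has rank at most $n^{1-\delta}$. The matrix $Z$ has at most $b^2n^{2\eta}$ nonzero blocks, and $|Z|_2\le b^2n^{2\eta}$. Hölder's inequality in (5.1) gives
$$\sigma_{\lfloor n^{1-\delta}\rfloor}(f_n^\varepsilon,\Pi^2)_p\ll\|Z\|\le(b^2n^{2\eta})^a|Z|_2\le n^{3\eta}b^{2+2a}.\tag{5.3}$$
Since $b^{-2a}=n^{-2a/3}$ and $\eta>0$ is arbitrary, (5.2) and (5.3) prove the theorem. ∎

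## 6. Further Remarks

The example explains the choice $b=m^{1/3}$ in Section 4. When at most $b$ basis functions are active at a point, comparison with $\ell_p$ costs $b^{2a}$. When more are active, sampling costs $(m/b)^a$. The two costs agree at $b=m^{1/3}$, and the example has exactly $n^{1/3}$ active functions at each point.

Mittal and Raz [MiR] introduced block rigidity and conjectured it for matrix transposition over $\mathbb F_2$. Lemma 5.1 says that transposition is not block rigid over $\mathbb R$. Its proof uses the real spectrum, and we make no claim about their conjecture.

Two questions remain open. We do not know whether $m^*$ can be replaced by $O(m)$ in Theorem 1.1, and we have not tried to optimize the power $7p'$. Also, Theorems 1.2 and 1.3 determine the exponent $2a/3$ but leave a possible gap of $m^{o(1)}$ in the factor itself.
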